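# Minimax Second-Order Bounds for Sleeping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the rank regret of the *sleeping experts problem* depends on the variances of the individual experts. Suppose that availability and losses are adversarial, and that expert $i\in[N]$ has cumulative variance at most $v_i$ over its awake rounds. For every profile $v$, once the horizon is long enough to spend these budgets, the minimax regret is
$$\Theta\Big(N+\min_{\mathcal P}\sum_{A\in\mathcal P}\sqrt{N\ln(2|A|+1)\textstyle\sum_{i\in A}v_i}\Big),$$
where $\mathcal P$ ranges over partitions of the experts. A single algorithm attains this rate without knowing $v$ or the horizon. A second algorithm pays only for variance on the rounds where the comparator selects an expert, strengthening the adversarial bound of Bergam and Özcan. For stochastic availability, we identify the minimax regret with a Gaussian maximum, even when sleeping experts' losses are hidden.

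**Keywords:** sleeping experts, second-order bounds, minimax regret

## 1 Introduction

With $N$ experts and $T$ rounds, the worst-case regret of online allocation has order $\sqrt{T\log N}$. Second-order bounds replace $T$ by a measure of how much the losses fluctuate. In the sleeping experts problem, only a set $E_t\subseteq[N]$ can be played in round $t$, and the learner competes with rankings.

**Definition 1** *For a ranking $\sigma\in S_N$, let $\sigma(E)$ be its first expert in $E$, and let $L_T(\sigma)=\sum_{t\le T}l_{t,\sigma(E_t)}$. The **rank regret** of a learner playing distributions $p_t$ is*
$$R_T(\sigma)=\sum_{t=1}^T\langle p_t,l_t\rangle-L_T(\sigma),\qquad R_T=\max_\sigma R_T(\sigma).$$

Bergam and Özcan obtain $R_T=O(\sqrt{\mathrm{VAR}_T^{\max}N\log N}+N\log N)$ by treating each ranking as an expert. Here $\mathrm{VAR}_T^{\max}$ is the variance of the loss sequence of a leading ranking. It can be linear in $T$ when every expert has constant loss, and it ignores how the variance is spread among the experts. We show that the following quantity governs the problem.

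**Definition 2** *For $A\subseteq[N]$ and $v\in[0,\infty)^N$, write $v(A)=\sum_{i\in A}v_i$ and $D(A)=N\ln(2|A|+1)$. The **partition complexity** of $v$ is*
$$\Psi(v)=\min_{\mathcal P}\sum_{A\in\mathcal P}\sqrt{D(A)\,v(A)},$$
*where $\mathcal P$ ranges over partitions of $[N]$.*

Our results are these.

- **The minimax rate.** Let $V_i$ be the variance of expert $i$ over its awake rounds. An algorithm with no parameters guarantees $R_T\le N+6\Psi(V)$ at all times (Theorem 3). A matching lower bound holds for every profile, even if the learner knows the profile and at most two experts are awake per round (Theorem 4). This is our main result.

- **Paying only for the comparator.** We replace the term $\sqrt{\mathrm{VAR}_T^{\max}N\log N}$ by $\Psi$, evaluated on the losses that a leading ranking selects (Theorem 5). The new term is never larger, up to a constant, and can be zero when the old one has order $\sqrt{TN\log N}$.

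- **Stochastic availability.** If expert $i$ is observed with probability $a_i$ and has variance budget $v_i\in[\ln(2N)/a_i,\,T]$, the minimax regret is $\Theta\big(\mathbb E[\mathbf 1(|E_t|\ge2)\max_{i\in E_t}|g_i|\sqrt{v_i/a_i}]\big)$, for independent standard normal $g_i$ (Theorem 1). The algorithm is efficient. Not knowing $a$ and $v$ costs only logarithmic factors (Theorem 2).

## 2 Background

This section fixes the protocol and describes the closest earlier results.

### 2.1 Definitions

**Protocol** Throughout, $N\ge2$. In round $t$, a nonempty set $E_t$ and losses $l_t\in[0,1]^N$ are chosen. The learner sees $E_t$, plays a distribution $p_t$ on it, and pays $\langle p_t,l_t\rangle$. It then sees the losses of the awake experts. We write $\mu_{t,i}$ for the mean of the losses of $i$ seen before round $t$, or $0$ if there are none.

**Variances** For a finite list $x$, let $\operatorname{var}(x)=\min_\mu\sum_k(x_k-\mu)^2$. We use four such quantities:
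$$\begin{aligned}
V_i&=\operatorname{var}(l_{s,i}:s\le T,\ i\in E_s), &\mathrm{VAR}_{t,i}&=\operatorname{var}(l_{s,i}:s\le t),\\
V^\sigma_{t,i}&=\operatorname{var}(l_{s,i}:s\le t,\ \sigma(E_s)=i), &\mathrm{VAR}_{t,\sigma}&=\operatorname{var}(l_{s,\sigma(E_s)}:s\le t).
\end{aligned}$$
Let $\sigma_t^*$ minimize $L_t$, with a fixed rule for ties, and let $L_t^*=L_t(\sigma_t^*)$. Put
$$\mathrm{VAR}_T^{\max}=\max_{t\le T}\mathrm{VAR}_{t,\sigma_t^*},\qquad \Psi_T^{\max}=\max_{t\le T}\Psi\big(V_t^{\sigma_t^*}\big).$$

**Stochastic availability** In this variant the losses are fixed in advance. Pairs $(E_t,O_t)$ with $E_t\subseteq O_t$ are drawn i.i.d., and after playing the learner sees $O_t$ and the losses in it. We assume $a_i=\mathbb P(i\in O_t)>0$. The case $O_t=[N]$ is full feedback, and $O_t=E_t$ is awake-only feedback. The criterion is $\max_\sigma\mathbb E R_T(\sigma)$.

### 2.2 Results for Sleeping Experts

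Sleeping experts originate with Freund et al. (1997). Kleinberg et al. (2010) introduced the rank benchmark and found its worst-case rate $\Theta(\sqrt{TN\log N})$. Kanade and Steinke (2014) showed that an efficient no-regret algorithm for the adversarial problem would PAC learn DNF. Our adversarial algorithms, like that of Bergam and Özcan, are not efficient.

For stochastic availability, Kanade et al. (2009) obtain $O(\sqrt{T\log N})$ with full feedback. Neu and Valko (2014) give $O(\sqrt{NT\log N})$ and $O(\sqrt{T\log N/\min_i a_i})$ with awake-only feedback. Schneider and Zimmert (2023) obtain $\widetilde O(\sqrt{NT})$ with bandit feedback.

Bergam and Özcan make the full-feedback bound second-order by applying the result of Hazan and Kale (2010) on each awake set. Their argument gives $O(\sqrt{\bar v\log N}+\log N)$. Here $\bar v$ bounds the leaders' variance in every awake set and is used for tuning.

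### 2.3 Results for Second-Order Bounds

Hazan and Kale (2010) bound regret by the variance of the leading expert, and Steinhardt and Liang (2014) allow general loss predictions $m_t$. For $d$ experts, Chen et al. (2021) obtain regret
$$O\Big(\sqrt{\ln(dT)\textstyle\sum_t(l_{t,j}-m_{t,j})^2}+\ln(dT)\Big)$$
against all $j$ simultaneously. Applied to the $N!$ rankings, with a running mean for each ranking and selected expert, this yields
$$R_T(\sigma)=O\Big(\sqrt{(N\ln N+\ln T)\,V_T^\sigma([N])}+N\ln N+\ln T\Big).\tag{1}$$
This is the strongest bound of its kind that we know how to derive from earlier work. It is the one-cell case of Theorem 5(b).

The second-order quantities of Gaillard et al. (2014), Koolen and van Erven (2015) and Freund et al. (2026) depend on the algorithm's own weights, so they are not directly comparable with ours.

## 3 Relating the Notions of Variance

We first compare $\Psi$ with the quantities above.

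**Claim 1** *For $t\le T$, we have $V^\sigma_{t,i}\le V_i$ and $V_t^\sigma([N])\le\mathrm{VAR}_{t,\sigma}$. Consequently,*
$$\Psi_T^{\max}\le\min\Big\{\Psi(V),\ \sqrt{\mathrm{VAR}_T^{\max}\,N\ln(2N+1)}\Big\}.$$
*If $k$ coordinates of $v$ equal $W/k$ and the others vanish, then $\Psi(v)=\sqrt{NW\ln(2k+1)}$.*

**Proof** Deleting entries cannot increase $\operatorname{var}$, and neither can allowing a separate center for each expert. The display follows from the monotonicity of $\Psi$ and from the one-cell partition.

For the last statement, a cell containing $r$ of the $k$ coordinates costs at least $\sqrt{N\ln(2r+1)\,rW/k}$. By concavity of the logarithm, this is at least $(r/k)\sqrt{NW\ln(2k+1)}$. Making the $k$ coordinates one cell gives equality. ■

Thus the logarithm counts only the experts that carry the variance. With $k=O(1)$, we save a factor of order $\sqrt{\log N}$ over (1).

The gap to $\mathrm{VAR}_T^{\max}$ can be much larger. Let expert 1 have loss $0$ and wake in odd rounds, while the others always wake and have loss $1$. Then $\Psi(V)=0$, but $\mathrm{VAR}_T^{\max}=T/4$ for even $T$.

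Two elementary lemmas connect these quantities to algorithms.

**Lemma 1** *Let $x_1,\dots,x_n\in[0,1]$, and let $\mu_k$ be the mean of $x_1,\dots,x_{k-1}$. Then $\sum_{k\ge2}(x_k-\mu_k)^2\le2\operatorname{var}(x)$. Including $k=1$, with $\mu_1=0$, adds at most $1$.*

**Proof** Appending $x_k$ increases $\operatorname{var}$ by exactly $\frac{k-1}{k}(x_k-\mu_k)^2$ (Welford, 1962). ■

**Definition 3** *The **trace** $\sigma^A$ of a ranking on $A\subseteq[N]$ maps an awake set $E$ to $\sigma(E)$ if $\sigma(E)\in A$, and to $\bot$ otherwise.*

If $A\subseteq A'$, then $\sigma^{A'}$ determines $\sigma^A$.

**Lemma 2** *Under a uniformly random ranking, every trace on $A$ has probability at least $e^{-D(A)}$. In particular, there are at most $e^{D(A)}$ traces on $A$.*

**Proof** Given $\sigma$, label its $r$-th member of $A$ by $2r$. Label an expert outside $A$ by $2r+1$ if exactly $r$ members of $A$ precede it. The labels determine the trace: the smallest label in $E$ identifies $\sigma(E)\in A$ if it is even, and gives $\bot$ if it is odd.

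If label $r$ occurs $n_r$ times, then $\prod_r n_r!$ rankings share these labels. The multinomial theorem gives $N!/\prod_r n_r!\le(2|A|+1)^N$. ■

## 4 Minimax Second-Order Bounds for Sleeping Experts

Three of our upper bounds use the following routine. It is a follow-the-regularized-leader form of the method of Chen et al. (2021). That method combines the quadratic correction of Hazan and Kale (2010) and Steinhardt and Liang (2014) with the weighted entropy of Bubeck et al. (2017). Write $h(x,w)=x\ln(x/w)-x+w\ge0$.

> **Algorithm 1** Corrected Weighted Entropy
>
> **Input:** a polytope $\mathcal Q$ in the nonnegative orthant, rates $\eta_j>0$, weights $w_j>0$, and a vector $C_0$ (zero by default).
>
> Set $H(q)=\sum_j h(q_j,w_j)/\eta_j$. In round $t$:
>
> 1. Receive $m_t$ and output $q_t=\operatorname{argmin}_{q\in\mathcal Q}\{\langle q,C_{t-1}+m_t\rangle+H(q)\}$.
> 2. Receive $z_t$ and set $C_{t,j}=C_{t-1,j}+m_{t,j}+z_{t,j}+\eta_jz_{t,j}^2$.

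**Lemma 3** *If $\eta_jz_{t,j}\le1/2$ always, then every $0/1$ vector $u\in\mathcal Q$ satisfies*
$$\sum_{t=1}^T\langle q_t,m_t+z_t\rangle\le\langle u,C_T\rangle-\min_{q\in\mathcal Q}\langle q,C_0\rangle+\sum_{j:u_j=1}\frac{\ln(1/w_j)}{\eta_j}+\sum_j\frac{w_j}{\eta_j}.$$

**Proof** Discard coordinates that vanish on all of $\mathcal Q$. Then $q_t$ is positive, since $h$ has slope $-\infty$ at zero. Let $F(C)=\min_{q\in\mathcal Q}\{\langle q,C\rangle+H(q)\}$. First-order optimality gives, for $q\in\mathcal Q$,
$$\langle q,C_{t-1}+m_t\rangle+H(q)\ge F(C_{t-1}+m_t)+\sum_j h(q_j,q_{t,j})/\eta_j.$$
For $y=z+\eta z^2$ with $\eta z\le1/2$, and any $r>0$,
$$\min_{x\ge0}\{xy+h(x,r)/\eta\}=r(1-e^{-\eta y})/\eta\ge rz,$$
because $e^{-s-s^2}\le1-s$ for $s\le1/2$. Hence
$$F(C_t)\ge F(C_{t-1}+m_t)+\langle q_t,z_t\rangle\ge F(C_{t-1})+\langle q_t,m_t+z_t\rangle.$$
Sum over $t$. Then use $F(C_T)\le\langle u,C_T\rangle+H(u)$ and $F(C_0)\ge\min_q\langle q,C_0\rangle$. ■

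### 4.1 Stochastic Availability, Adversarial Loss

Fix budgets $v$ and put $s_i=\sqrt{v_i/a_i}$. Let $g_i$ be standard normal and $Z_i$ standard exponential, all independent. Define
$$\gamma(E)=\mathbb E\max_{i\in E}s_i|g_i|,\qquad \Gamma=\sum_{|E|\ge2}\mathbb P(E_t=E)\,\gamma(E),\qquad \Lambda=\sum_{|E|\ge2}\mathbb P(E_t=E)\,\mathbb E\max_{i\in E}\frac{Z_i}{a_i}.$$

**Theorem 1**

*(a) Given $a$ and $v$, an efficient algorithm guarantees $\mathbb ER_T(\sigma)\le19\Gamma+27\Lambda$ whenever $\mathrm{VAR}_{T,i}\le v_i$ for each expert that $\sigma$ selects with positive probability.*

*(b) Suppose $v_i\le T$ and $a_iT\ge\ln(2N)$ for all $i$. For every learner, even one that knows the law of $(E_t,O_t)$, there are losses with $\mathrm{VAR}_{T,i}\le v_i$ for all $i$ and $\max_\sigma\mathbb ER_T(\sigma)\ge\Gamma/576$.*

*(c) If $\ln(2N)/a_i\le v_i\le T$ for all $i$, the minimax regret under these budgets is $\Theta(\Gamma)$.*

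With full feedback and $v_i=\bar v$, part (a) recovers the bound of Bergam and Özcan, with the size of the awake set in place of $N$. With any feedback, $\Gamma\le\sqrt{v([N])}$ and $\Lambda\le N$, because $\mathbb P(i\in E_t)\le a_i$.

**Proof** *(a)* As in Kanade et al. (2009), we analyze each awake set separately. Singletons cause no regret, so fix $E$ with $|E|\ge2$. Put
$$\eta_i=\min\{B/s_i^2,\ a_i/2\},\qquad w_i=e^{-\eta_iB},$$
where $B>0$ is the unique value for which $\sum_{i\in E}w_i=1/e$. In particular, $2/a_i\le1/\eta_i\le B$. Let $q_t^E$ be the output of Algorithm 1 on the simplex over $E$, with
$$m_{t,i}=\mu_{t,i},\qquad z_{t,i}=\mathbf 1(i\in O_t)\,(l_{t,i}-\mu_{t,i})/a_i.$$
Centering the estimate in this way goes back to Hazan and Kale (2011).

The learner plays $q_t^{E_t}$. Since $m_t$ and $z_t$ do not depend on $E$, it stores $O(N)$ running sums. Each round it solves two monotone scalar equations, one for $B$ and one to normalize $q_t^{E_t}$.

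Let $i=\sigma(E)$. The observed losses of $i$ have expected $\operatorname{var}$ at most $a_i\mathrm{VAR}_{T,i}$. So Lemma 1 gives $\mathbb E\sum_tz_{t,i}^2\le2s_i^2+a_i^{-2}$. Given the past, $q_t^E$ is fixed and $m_t+z_t$ has mean $l_t$. Lemma 3 therefore yields
$$\mathbb E\sum_t\big(\langle q_t^E,l_t\rangle-l_{t,i}\big)\le B+\frac Be+2B+\frac1{2a_i}\le4B.$$

To bound $B$, let $Y_j=\max\{s_j\sqrt{Z_j},\,2Z_j/a_j\}$. Then $\mathbb P(Y_j>B)=w_j$, so $\max_{j\in E}Y_j>B$ with probability at least $1-e^{-1/e}>0.3$. Also, $Z_j$ is distributed as half the sum of two independent squared normals, so $\mathbb E\max_{j\in E}s_j\sqrt{Z_j}\le\sqrt2\,\gamma(E)$. Thus
$$0.3B\le\sqrt2\,\gamma(E)+2\,\mathbb E\max_{j\in E}Z_j/a_j.$$
Since $E_t$ is independent of the past, averaging over $E$ proves (a).

*(b)* Set $\delta=1/24$, $\lambda=\ln(2N)$, $\epsilon_i=\sqrt{v_i/T}$ and $\tau_i=\delta/\sqrt{a_iT}$. Draw $\beta_i=\tau_ig_i$, and then independent $X_{t,i}\sim\mathcal N(\beta_i,1)$. The losses
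$$l_{t,i}=\tfrac12(1-\epsilon_i\operatorname{sign}X_{t,i})$$
obey the budgets. Call $\frac12-l_{t,i}$ the gain. Its mean given $\beta$ is $\frac12\epsilon_if(\beta_i)$, where $f(x)=\mathbb E\operatorname{sign}(x+g)$. The function $f$ is odd and $1$-Lipschitz, and $f(x)\ge\frac23\min\{x,1\}$ for $x\ge0$. Fix an awake set $E$ with $|E|\ge2$.

We may show the learner $X_{t,i}$ for $i\in O_t$. Condition on the earlier sets, and let $n_i$ count the observations of $i$. The posterior means $\hat\beta_i$ are independent centered normals, with variances at most $n_i\tau_i^4$. Each posterior is symmetric about its mean, so the posterior mean of $f(\beta_i)$ is at most $|\hat\beta_i|$. The learner's expected gain on $E$ in one round is therefore at most
$$\frac{\delta^2\gamma(E)}{2T}\ \mathbb E\sqrt{\max_i\frac{n_i}{a_iT}}\le\frac{\delta^2\gamma(E)}T.$$
For the last step, $\lambda\le a_iT$ gives $\mathbb Ee^{\lambda n_i/(a_iT)}\le e^{2\lambda}$, and hence $\mathbb E\max_in_i/(a_iT)\le3$.

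Now rank the experts by decreasing $\epsilon_if(\beta_i)$. Two or more independent symmetric variables satisfy $\mathbb E\max_iY_i\ge\frac12\mathbb E\max_i|Y_i|$. To see this, condition on the magnitudes and keep only the largest and one other. With $M=\sqrt\lambda/\delta\le1/\tau_i$, this ranking's expected gain on $E$ is thus at least
$$\frac\delta{6T}\,\mathbb E\max_{i\in E}s_i\min\{|g_i|,M\}\ge\frac\delta{6T}\Big(\gamma(E)-Ne^{-M^2/2}\max_{i\in E}s_i\Big)\ge\frac{\delta\gamma(E)}{12T}.$$
The average regret is at least $(\delta/12-\delta^2)\Gamma=\Gamma/576$. The ranking and losses are independent of the sets, so some fixed choice of them has at least this expected regret.

*(c)* Here $1/a_i\le s_i/\sqrt\lambda$, and $Z_i\le\sqrt{\lambda Z_i}+(Z_i-\lambda)_+$. Hence
$$\mathbb E\max_{i\in E}Z_i/a_i\le\sqrt2\,\gamma(E)+\tfrac12\max_{i\in E}s_i\le3\gamma(E).$$
So $\Lambda\le3\Gamma$, and (a) and (b) match. ■

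We next remove the knowledge of $a$ and $v$.

**Theorem 2** *Given only $N$ and $T\ge2$, an efficient algorithm guarantees, for every $\sigma$,*
$$\mathbb ER_T(\sigma)=O\bigg(\sum_{|E|\ge2}\mathbb P(E_t=E)\Big[\ln(NT)\sqrt{\frac{\mathrm{VAR}_{T,\sigma(E)}}{a_{\sigma(E)}}}+\frac{\ln^2(NT)}{a_{\sigma(E)}}\Big]\bigg).$$

**Proof** For each $E$, run Algorithm 1 on the simplex over pairs $j=(i,\eta)$, where $i\in E$ and $\eta\in\{2^{-k}:1\le k\le\lceil\log_2T\rceil\}$. Use $\eta_j=\eta$ and $w_j=\eta^2/N$, so that $\sum_jw_j/\eta_j\le1$. Play the marginal on experts for $E=E_t$.

Let $\kappa=256\ln(NT)$. In round $t$, let $n_i$ count the earlier observations of $i$, and put $\xi=l_{t,i}-\mu_{t,i}$. Call $(i,\eta)$ *live* if $n_i\ge\kappa$ and $\hat a_i:=n_i/(t-1)\ge4\eta$. A pair that is not live receives $m=1$ and $z=0$. A live pair receives
$$m=\mu_{t,i}+b,\quad z=y+\eta y^2,\qquad\text{where}\quad b=\frac{\kappa}{\eta(t-1)},\quad y=\frac{\mathbf 1(i\in O_t)\,\xi}{\hat a_i}.$$
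Then $|\eta y|\le1/4$, so Lemma 3 applies. The inputs again do not depend on $E$, so $O(N\log T)$ running sums suffice.

Call round $t$ *good* if $|n_i-a_i(t-1)|\le\frac12\sqrt{\kappa\max\{n_i,\kappa\}}$ for all $i$. This event is determined by the past. With probability at least $1-2e^{-x}$, Bernstein's inequality bounds the deviation by $\sqrt{2a_i(t-1)x}+x$, and hence by $2\sqrt{n_ix}+4x$. Taking $x=\kappa/64$ shows that a round is bad with probability at most $T^{-4}$. Since $|m|+|z|+\eta z^2=O(\kappa T)$, bad rounds contribute $O(\kappa)$ in total.

For a live pair in a good round, $|a_i/\hat a_i-1|\le\frac12\sqrt{\kappa/n_i}\le\frac12$. Writing $\mathbb E_t$ for expectation given the past, we get
$$|\mathbb E_ty-\xi|\le\tfrac12\sqrt{b\,\eta\xi^2/\hat a_i}\le b+\eta\,\mathbb E_ty^2.$$
It follows that
$$l_{t,i}\le\mathbb E_t[m+z],\qquad \mathbb E_t[m+z+\eta z^2]\le l_{t,i}+2b+4\eta\,\mathbb E_ty^2.$$
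The first inequality also holds for pairs that are not live.

Take $i=\sigma(E)$ and $\eta\le a_i/6$. This pair is live in every good round with $a_i(t-1)\ge2\kappa$. By Lemma 1, the expected sum of $y^2$ over good live rounds is $O(\mathrm{VAR}_{T,i}/a_i+a_i^{-2})$. Lemma 3 now bounds the regret on $E$ by
$$O\big(\eta\,\mathrm{VAR}_{T,i}/a_i+\ln^2(NT)/\eta\big).$$
Choose the largest grid value not exceeding $\min\{a_i/6,\ \ln(NT)\sqrt{a_i/\mathrm{VAR}_{T,i}}\}$. If there is none, this minimum is below $1/T$ and the trivial bound $T$ suffices. Averaging over $E$ finishes the proof. ■

### 4.2 Adversarial Availability and Loss

Noise in the losses of a set $A$ affects a ranking only through its trace on $A$. By Lemma 2, that trace has complexity $D(A)$, which can be much smaller than $\ln N!$. We therefore regularize the traces on noisy sets more strongly, and learn online which sets these are.

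For a distribution $q$ on rankings, let $\mathrm{KL}_A(q)$ be the relative entropy of the law of $\sigma^A$ under $q$ with respect to its law under the uniform distribution. It lies in $[0,D(A)]$ by Lemma 2, and it is nondecreasing in $A$ by data processing. For $\theta\in[0,\infty)^N$, let $A_x=\{i:\theta_i>x\}$ and define
$$H_\theta(q)=\int_0^\infty\mathrm{KL}_{A_x}(q)\,dx,\qquad\Omega(\theta)=\int_0^\infty D(A_x)\,dx.$$
Thus $0\le H_\theta\le\Omega(\theta)$, and $H_\theta$ is nondecreasing in $\theta$.

Entropies nested along a fixed hierarchy appear in Martin et al. (2022), and are related to chaining (Cesa-Bianchi and Lugosi, 1999). Here the hierarchy changes with the data. We select it by the be-the-leader principle for regularizers of Gupta et al. (2017).

Let $P_tq$ be the law of $\sigma(E_t)$ under $q$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

> **Algorithm 2** Adaptive Trace Entropy
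>
> Set $\theta_0=0$, $G_0=0$ and $J_0=\Omega$. In round $t$:
>
> 1. Observe $E_t$. Choose $q_t$ minimizing $f_t(q)=H_{\theta_{t-1}}(q)+G_{t-1}(q)+\langle P_tq,\mu_t\rangle$, and play $p_t=P_tq_t$.
> 2. Set $\xi_{t,i}=l_{t,i}-\mu_{t,i}$ if $i$ is awake and has been awake before. Otherwise set $\xi_{t,i}=0$.
> 3. Set $G_t(q)=G_{t-1}(q)+\langle P_tq,\mu_t+\xi_t\rangle$ and $J_t(\theta)=J_{t-1}(\theta)+\sum_i\xi_{t,i}^2/\theta_i$.
> 4. Choose a minimizer $\theta_t$ of $J_t$ with $\theta_t\ge\theta_{t-1}$.

The last step is possible by a lattice argument of Topkis (1978).

**Claim 2** *Step 4 is well defined, and $\sum_{t\le T}\sum_i\xi_{t,i}^2/\theta_{t,i}\le J_T(\theta_T)\le2\sqrt2\,\Psi(V)$.*

**Proof** The function $J_t$ is lower semicontinuous and coercive, so it has a minimizer $\theta'$. Write $\theta=\theta_{t-1}$. Since $D$ is a concave function of cardinality, it is submodular. Integrating over level sets and adding the separable terms gives
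$$J_{t-1}(\theta\vee\theta')+J_{t-1}(\theta\wedge\theta')\le J_{t-1}(\theta)+J_{t-1}(\theta').$$
As $\theta$ minimizes $J_{t-1}$, we get $J_{t-1}(\theta\vee\theta')\le J_{t-1}(\theta')$. The new term in $J_t$ is nonincreasing in each coordinate, so $\theta\vee\theta'$ also minimizes $J_t$.

The first inequality follows by summing $J_t(\theta_t)\ge J_{t-1}(\theta_{t-1})+\sum_i\xi_{t,i}^2/\theta_{t,i}$.

For the second, Lemma 1 gives $\sum_t\xi_{t,i}^2\le2V_i$. Given a partition, let $\theta$ equal $\theta_A=\sqrt{2V(A)/D(A)}$ on each cell $A$. Subadditivity of $D$ gives $\Omega(\theta)\le\sum_A\theta_AD(A)$. Hence $J_T(\theta)\le2\sum_A\sqrt{2D(A)V(A)}$. ■

**Theorem 3** *For every sequence of awake sets and losses, and every $T$, Algorithm 2 satisfies*
$$R_T\le N+4\sqrt2\,\Psi(V).$$

**Proof** We first show that $\mathrm{KL}_A(q)-\frac12\sum_{i\in A}(P_tq)_i^2$ is convex. It is a function of the law $r$ of the trace, which is linear in $q$. For $i\in A$, let $\Pi_i$ be the set of traces taking the value $i$ at $E_t$. These sets are disjoint, and $(P_tq)_i=r(\Pi_i)$. At positive $r$, the second derivative in a direction $y$ is
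$$\sum_\pi\frac{y_\pi^2}{r_\pi}-\sum_{i\in A}\Big(\sum_{\pi\in\Pi_i}y_\pi\Big)^2,$$
which is nonnegative by Cauchy–Schwarz. Convexity extends to the boundary by continuity.

Integrating over level sets shows that $f_t(q)-\frac12\sum_i\theta_{t-1,i}(P_tq)_i^2$ is convex. Fix $q$ and write $d=P_tq-p_t$. Because $q_t$ minimizes $f_t$,
$$f_t(q)\ge f_t(q_t)+\tfrac12\sum_i\theta_{t-1,i}d_i^2.$$

Let $F_t=\min_q\{H_{\theta_t}(q)+G_t(q)\}$. Then $F_0=0$ and $f_t(q_t)\ge F_{t-1}+\langle p_t,\mu_t\rangle$. Since $H_{\theta_t}\ge H_{\theta_{t-1}}$,
$$\begin{aligned}
H_{\theta_t}(q)+G_t(q)&\ge f_t(q)+\langle P_tq,\xi_t\rangle\\
&\ge F_{t-1}+\langle p_t,\mu_t+\xi_t\rangle+\sum_i\big(\xi_{t,i}d_i+\tfrac12\theta_{t-1,i}d_i^2\big).
\end{aligned}$$
Using $|d_i|\le1$ and completing the square,
$$\xi_{t,i}d_i+\tfrac12\theta_{t-1,i}d_i^2\ge-\frac{\xi_{t,i}^2}{2\theta_{t,i}}-\frac{\theta_{t,i}-\theta_{t-1,i}}2.$$
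Minimize over $q$, sum over $t$, and apply Claim 2 to get
$$\sum_t\langle p_t,\mu_t+\xi_t\rangle\le F_T+\tfrac12J_T(\theta_T)+\tfrac12\sum_i\theta_{T,i}.$$

For an awake expert, $\mu_{t,i}+\xi_{t,i}$ equals $l_{t,i}$, except at its first appearance, when it equals $0$. So the left side is at least $\sum_t\langle p_t,l_t\rangle-N$. For the same reason, $F_T\le L_T^*+\Omega(\theta_T)$. Finally, $|A|\le D(A)$ gives $\sum_i\theta_{T,i}\le\Omega(\theta_T)\le J_T(\theta_T)$. Therefore $R_T\le N+2J_T(\theta_T)$, and Claim 2 completes the proof. ■

No profile admits a better rate.

**Theorem 4** *Let $v\in[0,\infty)^N$ and $T\ge4v([N])+N\ln(2N)$. For every learner, there is a fixed sequence with $|E_t|\le2$ and $V_i\le v_i$ for all $i$ on which*
$$\mathbb ER_T\ge\frac{N+\Psi(v)}{2000}.$$

Playing blocks of fair coins along a search tree is a standard device (Ben-David et al., 2009). The difficulty here is to spread the searches over the experts in proportion to their budgets, while keeping all outcomes consistent with one ranking.

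**Proof** We give three random sequences, each independent of the learner. Let $\rho$ be the largest of the three expected regrets. Some fixed realization then has expected regret at least $\rho$.

*First sequence.* Wake $\lfloor N/2\rfloor$ disjoint pairs once each, with losses $(0,1)$ or $(1,0)$ at random. Fill the remaining rounds with one expert alone, repeating its loss. All variances vanish, and $\rho\ge N/6$.

For the other two sequences, assume $v_1\ge\dots\ge v_N$. Let $n=\lceil N/2\rceil$ and $W=v([n])$; we may assume $W>0$. Call the first $n$ experts *markers* and the others *probes*. There are at least $N/3$ probes, and their loss is always $1/2$.

*Duels.* A duel of size $b>0$ wakes one marker and one probe for $M$ rounds, where $M\le4b+2$ is the least odd integer that is at least $4b$. The marker's losses are $\frac12\pm\sqrt{b/M}$, with independent fair signs. This uses at most $b$ of its variance budget.

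The winner is the expert with smaller total loss, and each side wins with probability $1/2$. The learner's expected loss is $M/2$. A sum of $M$ fair signs has expected absolute value at least $\sqrt{M/3}$, so the winner's expected loss is at most $M/2-\sqrt b/4$.

*Stages.* Let $B$ be a set of markers with $v(B)>0$. In a stage of depth $\ell$, each probe visits $\ell$ distinct markers of $B$. We require that different probes behave independently, and that each visit goes to marker $i$ with probability at most $2v_i/v(B)$.

Each visit generates a duel of size $b=v(B)/(16N\ell)$. Process the visits in a fixed order that respects each probe's own order. A duel is played if the marker has at least $b$ budget left. Otherwise it is simulated privately and uses no rounds. A probe's path is therefore unaffected by the budgets.

Each duel is played with probability at least $1/2$. Indeed, its marker has $v_i<2b$ with probability at most $4Nb/v(B)\le1/4$. Given a marker with $v_i\ge2b$, the duel is played unless the other probes' visits to $i$ have total size above $v_i/2$. That total has mean at most $2N\ell bv_i/v(B)=v_i/8$, so this has probability at most $1/4$.

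Whether a duel is played is decided before its signs are drawn. Hence, provided one ranking selects all winners, the stage contributes expected regret at least
$$\frac N3\cdot\ell\cdot\frac12\cdot\frac{\sqrt b}4=\frac{\sqrt{N\ell\,v(B)}}{96}.\tag{2}$$

*Second sequence.* Each probe visits a single marker, drawn with probability $v_i/W$. Rank the winning probes first, the markers next, and the losing probes last. By (2), $\rho\ge\sqrt{NW}/96$.

*Third sequence.* For $k\ge0$, put
$$r_k=9^{2^k},\qquad B_k=\{i\le n:\ r_{k+1}<i\le r_{k+2}\}.$$
Call $k$ *heavy* if $v(B_k)>W/r_k$. For $i\in B_k$ we have $v_i\le W/i<W/r_k^2$. So for heavy $k$, every $i\in B_k$ has $v_i/v(B_k)<1/r_k$.

For each heavy $k$ separately, cut $[0,1]$ into intervals of lengths $v_i/v(B_k)$, $i\in B_k$. Place each marker at the midpoint of its interval.

Each probe starts with its own window $[U,U+\frac12]$, where $U$ is uniform on $[0,\frac12]$. At step $d=1,2,\dots$, let $y$ be the center of the window, and let $k$ satisfy $2^k\le d<2^{k+1}$.

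- If $k$ is heavy, the probe visits the marker of $B_k$ whose interval contains $y$. It keeps the left third of its window if it wins, and the right third if it loses.
- Otherwise, it keeps the left third without a visit.

Stop after the last heavy $k$.

The discarded middle third at step $d$ has radius $3^{-d}/4$ about $y$. The visited marker lies within $1/(2r_k)\le3^{-d}/6$ of $y$, so it is strictly inside that third. Thus no probe visits a marker twice. Moreover, if each probe is placed in its final window, the left-to-right order selects every winner. Ties and unplaced markers can be ranked arbitrarily.

The duel outcomes are fair coins independent of $U$. So $y$ is $U$ plus an independent offset, and has density at most $2$. Each heavy $k$ therefore gives a stage of depth $2^k$, and different stages use disjoint markers. By (2),
$$\rho\ge\frac{\sqrt N\,X}{96},\qquad X=\sum_{k\text{ heavy}}\sqrt{2^kv(B_k)}.$$

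*Length.* A heavy $k$ has $r_{k+1}<N$. So in either of the last two sequences, each probe makes at most $\ln(2N)$ visits. The played duels occupy at most $4W+N\ln(2N)\le T$ rounds. Fill the remaining rounds with a lone probe.

*Comparison with $\Psi$.* Partition the markers into $\{i\le n:i\le81\}$ and the sets $B_k$. Partition the probes by shifting these cells by $n$ and intersecting with $[N]$. A shifted cell has no greater size or budget than the original. Since $\ln163\le10$ and $\ln(2|B_k|+1)\le10\cdot2^k$,
$$\Psi(v)\le2\sqrt{10N}\Big(\sqrt W+X+\sqrt W\sum_{k\ge0}2^{k/2}3^{-2^k}\Big)\le2\sqrt{10N}\,(2\sqrt W+X).$$
Combining the three lower bounds gives $N+\Psi(v)\le(6+576\sqrt{10})\rho\le2000\rho$. ■

Theorem 3 charges for the variance of every awake expert. Our last result charges only for the losses that the comparator selects.

**Theorem 5**

*(a) An algorithm with no parameters guarantees, for all $T$,*
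$$R_T\le56\max\{\Psi_T^{\max},\ N\ln(2N+1)\}.$$

*(b) Given $T\ge2$, an algorithm guarantees, for all $\sigma$ simultaneously,*
$$R_T(\sigma)=O\Big(\min_{\mathcal P}\sum_{A\in\mathcal P}\sqrt{(D(A)+\ln T)\,V_T^\sigma(A)}+N\ln N+\ln T\Big).$$

By Claim 1, part (a) implies the adversarial theorem of Bergam and Özcan.

**Proof** We split a ranking into traces and learn over the resulting components, in the manner of Koolen et al. (2010). Fix an integer $K\ge1$ and $\omega\in(0,1]$. A component is a triple $j=(A,\pi,k)$, where $A\ne\emptyset$, $\pi$ is a trace on $A$, and $1\le k\le K$. Give it $\eta_j=2^{-k}$ and $w_j=\omega e^{-2D(A)}$. By Lemma 2,
$$\sum_jw_j/\eta_j\le\omega2^{K+1}(2/3)^N\le\omega2^K.$$

A ranking $\sigma$, a partition, and an exponent $k_A$ for each cell determine a set of components $(A,\sigma^A,k_A)$. Let $\mathcal Q$ be the convex hull of the indicators of all such sets. In each set, exactly one trace differs from $\bot$ at $E_t$, and its value is $\sigma(E_t)$. So for $q_t\in\mathcal Q$, the numbers $p_{t,i}=\sum_{j:\pi_j(E_t)=i}q_{t,j}$ form a distribution on $E_t$.

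If $\pi_j(E_t)=i$, let $m_{t,j}$ be the mean of $l_{s,i}$ over earlier rounds with $\pi_j(E_s)=i$ (zero if there are none), and let $z_{t,j}=l_{t,i}-m_{t,j}$. If $\pi_j(E_t)=\bot$, set both to zero. Then $\langle q_t,m_t+z_t\rangle=\langle p_t,l_t\rangle$. For $j=(A,\sigma^A,k)$, Lemma 1 gives $\sum_{s\le t}z_{s,j}^2\le2V_t^\sigma(A)+|A|$.

Start Algorithm 1 after round $t_0$, with initial vector $\sum_{s\le t_0}(m_s+z_s)$. The minimum of its inner product over $\mathcal Q$ is $L_{t_0}^*$. Write $D'(A)=2D(A)+\ln(1/\omega)$. Lemma 3 gives
$$\sum_{s=t_0+1}^t\langle p_s,l_s\rangle\le L_t(\sigma)-L_{t_0}^*+\omega2^K+\frac N2+\sum_A\Big(2^{k_A}D'(A)+2^{1-k_A}V_t^\sigma(A)\Big).$$

Consider a partition in which every $x_A=\sqrt{V_t^\sigma(A)/D'(A)}$ is at most $2^K$. A cell with $x_A>1$ receives $k_A=\lceil\log_2x_A\rceil$, and costs at most $4\sqrt{D'(A)V_t^\sigma(A)}$. Merge the other cells into one, with exponent $1$. Each of them has $V_t^\sigma(A)\le\sqrt{D'(A)V_t^\sigma(A)}$, so
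$$\sum_{s=t_0+1}^t\langle p_s,l_s\rangle\le L_t(\sigma)-L_{t_0}^*+\omega2^K+3D'([N])+4\sum_A\sqrt{D'(A)V_t^\sigma(A)}.\tag{3}$$
Part (b) follows by taking $t_0=0$, $\omega=1/T$ and $K=\lceil\log_2T\rceil$.

For (a), take $\omega=1$ and work in phases. A phase starting after round $t_0$ uses the least $K$ with $2^K\ge\max\{\Psi_{t_0}^{\max},D([N])\}$, where $\Psi_0^{\max}=0$. It ends after the first round $t$ with $\Psi_t^{\max}>2^K$.

At any earlier round $t$ of the phase, the optimal partition for $\sigma_t^*$ has all $x_A\le\Psi_t^{\max}\le2^K$. So (3) is at most $L_t^*-L_{t_0}^*+(7+4\sqrt2)2^K$. The closing round costs at most $1$, and $L_t^*$ is nondecreasing. Hence the learner's loss in a phase exceeds the increase in $L_t^*$ by at most $14\cdot2^K$.

The increases in $L_t^*$ telescope. The exponent $K$ rises from phase to phase, and $2^K\le2\max\{\Psi_T^{\max},D([N])\}$ throughout. Summing proves (a). ■

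The additive $N\log N$ in Theorem 5 is necessary. Fix an order of the markers, and let each probe follow a random binary search through them. Make each comparison a single round, with loss $0$ for the winner and $1$ for the loser. Then every leader has zero loss, so $\Psi_T^{\max}=0$, while the learner loses $\Omega(N\log N)$ in expectation.

## 5 Conclusion

Under adversarial availability, $N+\Psi(v)$ is the minimax rank regret for every variance profile, and adapting to the profile costs only a constant factor. Several questions remain. What is the exact rate when $T$ is too short to spend all the budgets, so that Theorem 4 does not apply? Can one algorithm achieve the guarantees of Theorems 3 and 5(a) together? Under stochastic availability, can the rate of Theorem 1 be attained without knowing the observation probabilities?

## References

Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

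Noah Bergam and Arman Özcan. Second-order bounds for sleeping experts. Report, Columbia University, undated.

Sébastien Bubeck, Nikhil R. Devanur, Zhiyi Huang, and Rad Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.

Nicolò Cesa-Bianchi and Gábor Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27(6), 1999.

Liyu Chen, Haipeng Luo, and Chen-Yu Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *Conference on Learning Theory*, 2021.

Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, 1997.

Yoav Freund, Nicholas J. A. Harvey, Victor S. Portella, Yabing Qi, and Yu-Xiang Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

Pierre Gaillard, Gilles Stoltz, and Tim van Erven. A second-order bound with excess losses. In *Conference on Learning Theory*, 2014.

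Vineet Gupta, Tomer Koren, and Yoram Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

Elad Hazan and Satyen Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. *Machine Learning*, 80:165–188, 2010.

Elad Hazan and Satyen Kale. Better algorithms for benign bandits. *Journal of Machine Learning Research*, 12, 2011.

Varun Kanade and Thomas Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 6(3), 2014.

Varun Kanade, H. Brendan McMahan, and Brent Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In *Artificial Intelligence and Statistics*, 2009.

Robert Kleinberg, Alexandru Niculescu-Mizil, and Yogeshwer Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272, 2010.

Wouter M. Koolen and Tim van Erven. Second-order quantile methods for experts and combinatorial games. In *Conference on Learning Theory*, 2015.

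Wouter M. Koolen, Manfred K. Warmuth, and Jyrki Kivinen. Hedging structured concepts. In *Conference on Learning Theory*, 2010.

Matthieu Martin, Panayotis Mertikopoulos, Thibaud Rahier, and Houssam Zenati. Nested bandits. In *International Conference on Machine Learning*, 2022.

Gergely Neu and Michal Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In *Advances in Neural Information Processing Systems*, 2014.

Jon Schneider and Julian Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. In *Advances in Neural Information Processing Systems*, 2023.

Jacob Steinhardt and Percy Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *International Conference on Machine Learning*, 2014.

Donald M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2), 1978.

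B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4(3), 1962.
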